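# PATTERN LEARNING BY FUNCTIONAL-DIFFERENTIAL NEURAL NETWORKS: SHARP WORST-CASE CONDITIONS ON PRACTICE AND LOCAL FLOW

Claude

*Autonomous unpublished manuscript*

## Introduction

Embedding fields are nonlinear functional-differential systems that model Pavlovian conditioning. Grossberg [1], after an announcement in [2], studied when a finite set of sampling cells, driven by conditioned stimuli (CS's), learns the spatial pattern of an unconditioned stimulus (UCS). His main result, Theorem 2 of [1], assumes that the system is bounded and that the relative intensity of the UCS is not integrable. It also assumes that the cells which never cease to perform are paired with the UCS, in a sense that refers to the extreme memory traces of the unknown solution.

We treat the same networks without assuming boundedness. A cell has *uniform local flow* if, over every time interval, its integrated performance rate is at most a constant plus a multiple of its integrated learning rate. A set of cells is *practiced* if certain linear integral inequalities, written in the total activities alone, have a nonintegrable solution. There are three theorems.

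1. The pattern is learned whenever some set of cells is practiced and the remaining cells have uniform local flow. The remaining cells need no pairing with the UCS. If the whole set is practiced, we obtain a rate of learning whose constants do not depend on the number of cells.
2. The practice condition is necessary and sufficient for a nonempty set of cells to learn however the total performance signal is shared, the other cells keeping uniform local flow.
3. For given performance and learning rates, uniform local flow at every cell is necessary and sufficient for the pattern variables to converge under every UCS schedule. The relative potentials then have finite total variation, and we find the best constant.

The necessity statements concern the worst case over the classes just named. An individual network may learn without satisfying the conditions.

Theorem 2 of [1] needs a correction when the extreme memory trace passes from one cell to another. Proposition 1 gives a counterexample to the printed statement. The corrected statement is a special case of our first theorem.

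In pattern variables these networks are time-varying averaging systems on a star, with a leader attached to the center. The closest later work is therefore in consensus theory. The criteria of Moreau [3] and of Bentaibi, Caravenna, Gauthier and Rossi [4] require connections that do not fade away. Fading connections are allowed under reciprocity: the cut-balance of Hendrickx and Tsitsiklis [5], its integral form due to Martin and Hendrickx [6], and the approximate reciprocity of Parasnis, Franceschetti and Touri [7]. For bounded cut-balanced weights, Proskurnikov and Cao [8, Theorems 11 and 14] prove finite total variation and, given infinite strong connectivity, convergence to a leader of nonintegrable gain.

On a star, each of these reciprocity hypotheses bounds performance by learning *and* learning by performance, at *every* cell. Uniform local flow is one half of the condition of [7], and we impose no reciprocity on the practiced cells. Martin and Girard [9] allow the ratio of reciprocal weights to grow slowly, but still in both directions. Total displacements exponential in the number of agents, like ours, occur for symmetric discrete-time systems in Chazelle [10].

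## The Networks and Their Pattern Variables

We consider

$$\dot x_i=Ax_i+\sum_{k\in J}B_kz_{ki}+\theta_iC,\qquad \dot z_{ji}=D_jz_{ji}+E_jx_i, \tag{1}$$

where $i\in I$ and $j\in J$. Both sets are finite, $|I|\ge2$, and $J\ne\emptyset$. The pattern weights $\theta_i\ge0$ have sum 1. The coefficients may be arbitrary functionals of time and of the past of the system. We fix a solution on $[0,\infty)$ along which they are continuous, with $B_j,C,E_j\ge0$.

The initial data are nonnegative, and the totals $x=\sum_ix_i$ and $z_j=\sum_iz_{ji}$ are positive at $t=0$. The totals satisfy

$$\dot x=Ax+\sum_kB_kz_k+C,\qquad \dot z_j=D_jz_j+E_jx, \tag{2}$$

and so remain positive. Following [1], put

$$X_i=\frac{x_i}{x},\quad Z_{ji}=\frac{z_{ji}}{z_j},\quad F_j=\frac{B_jz_j}{x},\quad F=\sum_jF_j,\quad G=\frac Cx,\quad H_j=\frac{E_jx}{z_j}.$$

Fix $i$ and a sign, and let $u=\pm(X_i-\theta_i)$ and $w_j=\pm(Z_{ji}-\theta_i)$. As in [1, Lemmas 1 and 2], the quotient rule gives

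$$\dot u=\sum_kF_k(w_k-u)-Gu,\qquad \dot w_j=H_j(u-w_j). \tag{3}$$

The limits of $X_i$ and $Z_{ji}$, when they exist, are denoted by $Q_i$ and $P_{ji}$. Let $\omega_i\le1$ be the length of the smallest interval containing $\theta_i$, $X_i(0)$ and all $Z_{ji}(0)$.

Any continuous nonnegative rates $F_j,G,H_j$ can occur. To obtain them, take $A=-(F+G)$, $B_j=F_j$, $C=G$, $E_j=-D_j=H_j$ and $x=z_j=1$. We call this bounded system the *normalized network* with the given rates.

## Psychophysiological Interpretation

The function $F_j$ is the rate at which cell $j$ performs its stored pattern, $H_j$ is the rate at which it learns the current pattern, and $G$ is the rate at which the UCS imposes $\theta$.

A) Local Flow

The local flow condition of [1] asks that $\int_0^\infty F_j=\infty$ imply $\int_0^\infty H_j=\infty$. Its quantitative form is the following.

Definition 1. Cell $j$ has *uniform local flow* if there are constants $a_j\ge0$ and $b_j>0$ such that

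$$\int_s^tF_j\le a_j+b_j\int_s^tH_j\qquad(0\le s\le t). \tag{4}$$

Such a cell may learn for as long as it likes without performing. Every cell with $\int_0^\infty F_j<\infty$ satisfies (4).

B) Practice

By a *rate* we mean a nonnegative, measurable, locally bounded function on $[0,\infty)$. For a rate $h$, write

$$\mathcal T_h\xi(t)=\int_0^t\xi(s)\exp\Big(-\int_s^th\Big)ds.$$

Let $f(S,t)=\int_S^tC(s)\exp(\int_s^tA)\,ds$, as in [1]. By (2), $F+G=\dot x/x-A$ and $H_j=\dot z_j/z_j-D_j$. Hence

$$\varphi=\mathcal T_{F+G}G=\frac{f(0,\cdot)}{x},\qquad \psi_j=\mathcal T_{H_j}(H_j\varphi)$$

are the fractions of $x$ and of $z_j$ that came from the UCS without first being read out of a memory. Both lie in $[0,1]$.

Definition 2. A rate $\lambda$ is a *practice rate* for a finite family of rates $\{h_\alpha\}$ if, at all times,

$$\mathcal T_{F+G}\lambda\le\varphi\qquad\text{and}\qquad \mathcal T_{h_\alpha}\lambda\le\mathcal T_{h_\alpha}(h_\alpha\varphi)\ \text{ for every }\alpha. \tag{5}$$

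The family is *practiced* if it has a practice rate with $\int_0^\infty\lambda=\infty$. A set $K\subset J$ is practiced if $\{H_j:j\in K\}$ is.

For a set $K$, condition (5) reads

$$\int_0^t(C-\lambda x)e^{-\int_0^sA}ds\ge0,\qquad \int_0^t\big(E_jf(0,s)-\lambda z_j\big)e^{-\int_0^sD_j}ds\ge0\quad(j\in K).$$

Thus the potentials and each memory trace hold a leaking store of UCS. Practice means that an infinite amount can be withdrawn from all the stores at a common rate, none being overdrawn.

One practice rate is $\lambda=\min\{G,\ H_j\varphi:j\in K\}$. In the other direction, the identity $\int_0^t\xi=\mathcal T_h\xi(t)+\int_0^th\,\mathcal T_h\xi$ shows that every practice rate satisfies

$$\int_0^t\lambda\le\int_0^tG,\qquad \int_0^t\lambda\le\int_0^tH_j\varphi\quad(j\in K). \tag{6}$$

In particular, the empty set is practiced exactly when $\int_0^\infty G=\infty$.

C) Sharing of Performance

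Regard the coefficients of (1) as given functions of time. A *redistribution* replaces the $B_j$ by continuous $\tilde B_j\ge0$ with $\sum_j\tilde B_jz_j=\sum_jB_jz_j$. The other coefficients and the initial totals are kept, and the initial pattern variables are arbitrary. By uniqueness for (2), the functions $x,z_j,F,G,H_j$ are unchanged. The same sets are therefore practiced.

## Mathematical Results

For nonempty $K\subset J$, let $N(i)(t)$ and $n(i)(t)$ be measurable choices of indices $j\in K$ at which $Z_{ji}(t)$ is largest and smallest. Write $H_{N(i)}$ for the rate $t\mapsto H_{N(i)(t)}(t)$, and similarly $H_{n(i)}$.

**Theorem 1.** *Let $K\subset J$, and suppose that*

(i) *the cells outside $K$ have uniform local flow; that is, (4) holds for $j\notin K$; and*

(ii) *$K$ is practiced; that is, it has a practice rate $\lambda$ with $\int_0^\infty\lambda=\infty$.*

*Then all the limits $Q_i$ and $P_{ji}$ exist, $Q_i=\theta_i$, and $P_{ji}=\theta_i$ whenever $j\in K$ or $\int_0^\infty H_j=\infty$.*

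*Moreover, put $\mathcal E_i=\max\{|X_i-\theta_i|,\ |Z_{ji}-\theta_i|:j\in K\}$ and $\kappa=\prod_{j\notin K}e^{a_j}(1+b_j)$. Then*

$$\int_0^\infty\lambda\,\mathcal E_i\le4\kappa^2\omega_i, \tag{7}$$

*and if $K=J$,*

$$\mathcal E_i(t)\le\mathcal E_i(0)\exp\Big(-\frac14\int_0^t\lambda\Big). \tag{8}$$

*For nonempty $K$, the assertions about limits also hold if* (ii) *is replaced by*

(ii′) *the extreme traces are practiced; that is, for each $i$, both one-element families $\{H_{N(i)}\}$ and $\{H_{n(i)}\}$ are practiced.*

The next two theorems show in what sense (ii) and (i) cannot be weakened.

**Theorem 2.** *A nonempty set $K$ is practiced if and only if $Q_i=P_{ji}=\theta_i$ for all $i\in I$ and $j\in K$, in every redistribution satisfying* (i).

*More precisely, if $K$ is not practiced, there is a redistribution with $\tilde B_j=0$ for $j\notin K$ in which*

$$\inf_{t\ge0}\ \max_{j\in K}Z_{ji}(t)>\theta_i$$

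*whenever $X_i(0)>\theta_i$ and $Z_{ji}(0)>\theta_i$ for all $j\in K$.*

**Theorem 3.** *Suppose that every cell has uniform local flow, and let $\kappa=\prod_{j\in J}e^{a_j}(1+b_j)$. Then, with no condition on how often the UCS is presented,*

$$\int_0^\infty|\dot X_i|\le(2\kappa-1)\omega_i,\qquad \int_0^\infty G|X_i-\theta_i|\le\kappa\omega_i,\qquad \int_0^\infty|\dot Z_{ji}|\le2\kappa\omega_i. \tag{9}$$

*The first two constants are best possible for every $J$ and all $a_j\ge0$, $b_j>0$.*

*Conversely, suppose that some cell lacks uniform local flow. Then there is a continuous $G\ge0$ with $\int_0^\infty G=\infty$ such that, in the normalized network with rates $F_j,G,H_j$, the limit $Q_i$ fails to exist whenever $X_i(0)=Z_{ji}(0)\ne\theta_i$ for all $j$.*

We now compare Theorem 1 with [1]. Let $J(1)=\{j:\int_0^\infty F_j=\infty\}$, and put

$$\rho(h;S,T)=\int_S^Th(t)\,\frac{f(S,t)}{x(t)}\exp\Big(-\int_t^Th\Big)dt.$$

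**Corollary 1.** *Let $K\supset J(1)$ and $\int_0^\infty G=\infty$. If $K\ne\emptyset$, suppose that each of the rates $h=H_{N(i)},H_{n(i)}$, $i\in I$, admits an increasing divergent sequence $\{S_n\}$ with*

$$\sum_n\rho(h;S_n,S_{n+1})=\infty. \tag{10}$$

*Then the assertions of Theorem 1 about limits hold.*

Theorem 2 of [1] takes $K=J(1)$ and assumes boundedness. In place of (10) it requires, for some $\epsilon>0$ and for $m=N(i)$ and $m=n(i)$, a sequence with

$$\sum_n\frac{L[m,f(S_n,\cdot);S_n,S_{n+1}]}{\epsilon+L[m,x;S_n,S_{n+1}]}=\infty,\qquad L[m,\xi;S,T]=\int_S^TE_m\xi\,e^{-\int_S^tD_m}dt. \tag{11}$$

For a fixed index $j$, equation (2) gives

$$\rho(H_j;S,T)=\frac{L[j,f(S,\cdot);S,T]}{z_j(S)+L[j,x;S,T]}.$$

Hence, in a bounded system, (11) implies (10) if $m$ is constant on each $[S_n,S_{n+1})$. The argument in [1] uses this identity also when $m$ switches, although $z_m$ may then jump. That step cannot be repaired while keeping (11).

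**Proposition 1.** *There is a system (1) with $|I|=|J|=2$, with bounded coefficients, and with totals bounded above and away from zero, such that $\int_0^\infty G=\infty$, $J(1)=J$, and (11) holds for all $N(i)$ and $n(i)$, but $Q_1\ne\theta_1$.*

The practice condition can often be decided by a series. Let $K\ne\emptyset$, and assume that $G$ and all $H_j$, $j\in K$, are nonintegrable, as (6) requires. Put $t_0=0$. Let $t_{n+1}$ be the first time by which the integrals from $t_n$ of $F+G$ and of every $H_j$, $j\in K$, have all reached 1. We call $\Delta_n=[t_n,t_{n+1}]$ the $n$th *round*.

**Corollary 2.** *Under these assumptions:*

(a) *If $\sum_n\min_{j\in K}\psi_j(t_n)=\infty$, then $K$ is practiced. The converse holds if the integrals $\int_{\Delta_n}H_j$, $j\in K$, are bounded.*

(b) *If $\varphi$ lies, for large $t$, between two positive multiples of a nonincreasing function $\chi$, then $K$ is practiced if and only if $\sum_n\chi(t_n)=\infty$.*

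The two corollaries of [1] assume a UCS that never fades. Their learning conclusions follow from Theorem 1 and the case $\chi=1$, so Proposition 1 does not affect them. If instead $\varphi\asymp t^{-p}$ with $p\ge0$, and $t_n\asymp n^q$, then $K$ is practiced exactly when $pq\le1$.

**Corollary 3.** *Let $B_j=\beta_j[x_j(t-\tau_j)-\Gamma_j]^+$ and $E_j=\delta_j[x_j(t-\sigma_j)-\Omega_j]^+$, where $x_j$ is the potential of sampling cell $j$, $\beta_j,\delta_j>0$, and $\Gamma_j\ge\Omega_j$. If $x_j$ and $z_j/x$ are bounded, then cell $j$ has uniform local flow, whatever the constant lags $\tau_j$ and $\sigma_j$.*

The following example uses both hypotheses of Theorem 1. Take the normalized network with

$$F_1=1,\qquad G=H_1=(1+t)^{-1/2},\qquad F_2=H_2=(1+t)^{-1}.$$

Here $\varphi\asymp t^{-1/2}$, and the rounds of $K=\{1\}$ have $t_n\asymp n^2$. Thus $K$ is practiced, cell 2 satisfies (4), and both cells learn.

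Cell 1 violates (4), and with it the reciprocity hypotheses of [5]–[8]. Since $G,H_1,H_2\to0$, the criteria of [3] and [4] do not apply. Conditions (10) and (11) for $J(1)=J$ also fail when $w_2(0)>w_1(0)=u(0)>0$. Indeed, the differences $d_1=w_2-w_1$ and $d_0=w_2-u$ satisfy

$$\dot d_1=(H_1-H_2)d_0-H_1d_1,\qquad \dot d_0=F_1d_1-(F+H_2)d_0+Gu,$$

so they stay positive. Cell 2 is therefore always extreme, while $\int_0^\infty H_2\varphi<\infty$.

We turn to the proofs. All functions differentiated below are locally Lipschitz, and differential relations hold almost everywhere. We use two standard facts. At almost every time, the maximum of finitely many such functions has the same derivative as each function attaining it. Also, a linear system with nonnegative off-diagonal coefficients preserves positivity, and its solutions dominate its subsolutions.

The first lemma shows that cells with uniform local flow can undo only a limited amount of progress. It uses no property of the rates except (4).

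**Lemma 1.** *Let (4) hold for $j\in J_0$, and put $\kappa_0=\prod_{j\in J_0}e^{a_j}(1+b_j)$. Suppose that*

$$\dot w_j\le H_j(W-w_j)\quad(j\in J_0),\qquad r:=\sum_{j\in J_0}F_j[w_j-W]^+-\dot W\ge0.$$

*If $M=\max\{W(0),\ w_j(0):j\in J_0\}$, then for every $T\ge0$,*

$$\int_0^Tr\le(\kappa_0-1)M+W(0)-\kappa_0W(T). \tag{12}$$

*Proof:* On $[0,T]$ define

$$\pi_j(s)=1-\int_s^TF_j(t)\exp\Big(-\int_s^t(F_j+H_j)\Big)dt.$$

Then $0<\pi_j\le1$, $\pi_j(T)=1$, and $\dot\pi_j=F_j\pi_j-H_j(1-\pi_j)$. We claim that

$$\pi_j\ge e^{-a_j}(1+b_j)^{-1}. \tag{13}$$

If $\pi_j(s)<(1+b_j)^{-1}$, let $t>s$ be the first time at which $\pi_j=(1+b_j)^{-1}$. On $[s,t]$ we have $(1-\pi_j)/\pi_j\ge b_j$, so the derivative of $\log\pi_j$ is at most $F_j-b_jH_j$. Integrating and using (4) gives (13).

For $R\subset J_0$ put

$$\mu_R=\prod_{j\in R}(1-\pi_j)\prod_{j\in J_0\setminus R}\pi_j,\qquad M_R=\max\{W,\ w_j:j\in R\},$$

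and let $\Lambda=\sum_R\mu_RM_R$. This functional is a relative of the weighted sums of ordered states in [5]. Its weights are suggested by the backward graphical construction of the voter model [11].

To differentiate $\Lambda$, pair each $R\not\ni j$ with $R\cup j$. The terms of this pair that contain $\dot\pi_j$ add up to

$$-(F_j\mu_R-H_j\mu_{R\cup j})(M_{R\cup j}-M_R).$$

Therefore $\dot\Lambda=\sum_R\mu_R\Theta_R$, where

$$\Theta_R=\dot M_R-\sum_{j\in J_0\setminus R}F_j(M_{R\cup j}-M_R)+\sum_{j\in R}H_j(M_R-M_{R\setminus j}).$$

If $M_R=W$, the last sum vanishes and the first equals $\sum_{j\in J_0}F_j[w_j-W]^+$. Hence $\Theta_R=-r$.

Otherwise $M_R=w_k>W$ for some $k\in R$. Only $j=k$ can then contribute to the last sum, and $M_{R\setminus k}\ge W$. Hence

$$\Theta_R\le H_k(W-w_k)+H_k(w_k-W)=0.$$

The empty set falls under the first case, and $\mu_\emptyset\ge1/\kappa_0$ by (13). Thus $\dot\Lambda\le-r/\kappa_0$. Finally, $\Lambda(T)=W(T)$, and since the $\mu_R$ sum to 1,

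$$\Lambda(0)\le M-\frac{M-W(0)}{\kappa_0}.$$

Integration gives (12). ∎

The second lemma converts a practice rate into weights for the errors.

**Lemma 2.** *Let $\lambda$ be a practice rate for $\{h_\alpha\}$. There are functions $g,g_\alpha$ with values in $[\frac12,1]$, equal to 1 at $t=0$, such that*

$$\dot g\ge F(1-g)-Gg+\tfrac14\lambda,\qquad \dot g_\alpha\ge h_\alpha(g-g_\alpha)+\tfrac14\lambda. \tag{14}$$

*Proof:* Put

$$g=1-\tfrac14\mathcal T_{F+G}(2G-\lambda),\qquad g_\alpha=1-\tfrac14\mathcal T_{h_\alpha}(h_\alpha\varphi-\lambda).$$

By (5), $\frac14\varphi\le1-g\le\frac12\varphi$ and $0\le1-g_\alpha\le\frac14$. Differentiation gives

$$\dot g=F(1-g)-Gg+\tfrac12G+\tfrac14\lambda,\qquad \dot g_\alpha=h_\alpha(1-\tfrac14\varphi-g_\alpha)+\tfrac14\lambda,$$

and (14) follows. ∎

*Proof of Theorem 1:* Fix $i$ and a sign in (3). Under (ii), let $\alpha$ range over $K$, with $y_\alpha=w_\alpha$ and $h_\alpha=H_\alpha$. Under (ii′), use one index $\alpha$, with $y_\alpha=\max_{j\in K}w_j$ and with $h_\alpha=H_{N(i)}$ or $H_{n(i)}$ according to the sign. In both cases $\dot y_\alpha=h_\alpha(u-y_\alpha)$, and $\{h_\alpha\}$ has a nonintegrable practice rate $\lambda$.

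With the weights of Lemma 2, put

$$W=\max\{0,\ u/g,\ y_\alpha/g_\alpha\},$$

where the maximum includes all $\alpha$. Then $u\le gW\le W$, and $w_j\le W$ for $j\in K$.

Where $W=u/g$, equations (3) and (14) give

$$g\dot W=\dot u-\dot gW\le\sum_{k\in J}F_k(w_k-W)-\tfrac14\lambda W.$$

Where $W=y_\alpha/g_\alpha$, they give

$$g_\alpha\dot W\le h_\alpha(u-gW)-\tfrac14\lambda W\le-\tfrac14\lambda W.$$

Where $W=0$, we have $\dot W=0$. Since the weights lie in $[\frac12,1]$, in all cases

$$\dot W\le2\sum_{k\notin K}F_k[w_k-W]^+-\tfrac14\lambda W. \tag{15}$$

When $K=J$ the sum is empty, and using both signs proves (8).

In general, $\dot w_j\le H_j(W-w_j)$ because $u\le W$. Apply Lemma 1 to $J_0=J\setminus K$, with $F_j,a_j,b_j$ doubled, so that $\kappa_0\le\kappa^2$. By (15), the corresponding $r$ is at least $\frac14\lambda W$. By its definition, it is also at least $-\dot W$. Since $W\ge0$ and $W(0)\le M$,

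$$\int_0^\infty\lambda W\le4\kappa^2M,\qquad \int_0^\infty[-\dot W]^+\le\kappa^2M,$$

where $M=\max\{0,\ u(0),\ w_j(0):j\in J\}$. The values of $M$ for the two signs add up to $\omega_i$, which proves (7).

The second integral bound shows that $W$ has a limit in $[0,\infty]$. The first forces this limit to be zero. Using both signs, $\mathcal E_i\to0$.

It remains to consider $j\notin K$. If $\int_0^\infty H_j<\infty$, then $\dot w_j$ is integrable and $P_{ji}$ exists. Otherwise

$$w_j(t)=w_j(0)e^{-\int_0^tH_j}+\mathcal T_{H_j}(H_ju)(t)\to0,$$

because $u\to0$. ∎

For the converse, we let the cell with the largest error do all the performing. Given a nonempty family $\{h_\alpha\}$ and $S\ge0$, solve on $[S,\infty)$

$$\dot U=F(Y-U)-GU,\qquad \dot V_\alpha=h_\alpha(U-V_\alpha),\qquad Y=Y^S=\max_\alpha V_\alpha, \tag{16}$$

with $U(S)=V_\alpha(S)=1$. The right side is globally Lipschitz in the unknowns, uniformly on bounded time intervals, so there is a unique global solution. System (16) is a Bellman equation. The block sum in the next lemma is of the kind used in [1] and, for Markov chains, by Hajnal [12].

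**Lemma 3.** *We have $0<U\le Y\le1$, and $Y$ is nonincreasing. If*

$$\sum_n\big(1-Y^{S_n}(S_{n+1})\big)=\infty \tag{17}$$

*for an increasing divergent sequence $\{S_n\}$, then $\{h_\alpha\}$ is practiced. Consequently, if the family is not practiced, there is an $S$ with $Y^S\ge\frac12$ on $[S,\infty)$.*

*Proof:* After a measurable choice of maximizing index, (16) is linear with nonnegative off-diagonal coefficients. Hence its solution is positive. Put

$$\lambda=-\dot Y,\qquad d=Y-U,\qquad d_\alpha=Y-V_\alpha\ge0.$$

If $h_*$ is the rate of the maximizing index, then $\lambda=h_*d$ and $\dot d=GU-(F+h_*)d$. Thus $d\ge0$ and $\lambda\ge0$, which proves the first assertions. Also

$$\dot d=GY-\lambda-(F+G)d,\qquad \dot d_\alpha=h_\alpha d-\lambda-h_\alpha d_\alpha. \tag{18}$$

Now define $\lambda,d,d_\alpha$ on each $[S_n,S_{n+1})$ from the solution started at $S_n$, and set them equal to zero before the first of these times. The functions $d$ and $d_\alpha$ are nonnegative, and their only jumps are downward. Since $Y\le1$, (18) yields

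$$0\le d\le\mathcal T_{F+G}(G-\lambda)\le\varphi,\qquad 0\le d_\alpha\le\mathcal T_{h_\alpha}(h_\alpha\varphi-\lambda).$$

These inequalities give (5), and $\int_0^\infty\lambda$ is the sum in (17).

If every $Y^S$ eventually falls below $\frac12$, choose $S_{n+1}\ge S_n+1$ inductively so that each term of (17) exceeds $\frac12$. This proves the last assertion. ∎

*Proof of Theorem 2:* If $K$ is practiced, Theorem 1 applies to every redistribution satisfying (i). Suppose it is not. Apply Lemma 3 to $\{H_j:j\in K\}$, and fix $S$ with $Y=Y^S\ge\frac12$. For $t\ge S$ and $j\in K$ put

$$\varepsilon=\frac{e^{-t}}{4(1+F)},\qquad \nu_j=\frac{[V_j-Y+\varepsilon]^+}{\sum_{k\in K}[V_k-Y+\varepsilon]^+}.$$

For $t\le S$ put $\nu_j=1/|K|$. These weights are continuous and sum to 1, and $\sum_j\nu_jV_j\ge Y-\varepsilon$ on $[S,\infty)$. Define a redistribution by $\tilde B_j=\nu_jFx/z_j$ for $j\in K$, and $\tilde B_j=0$ otherwise.

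Let $\eta(t)=\int_S^tF\varepsilon\le\frac14$. Then

$$\frac d{dt}(U-\eta)\le\sum_{j\in K}\nu_jF(V_j-U)-G(U-\eta),\qquad \frac d{dt}(V_j-\eta)\le H_j(U-V_j).$$

Thus $(U-\eta,V_j-\eta)$ is a subsolution of the redistributed equations (3) for $u$ and $w_j$, $j\in K$. These equations form a closed system.

Under the stated initial conditions, and with the plus sign, its solution stays positive. Let $c>0$ be its least component at time $S$. Comparison gives

$$\max_{j\in K}w_j\ge c(Y-\eta)\ge c/4\qquad(t\ge S).$$

Such initial conditions exist, since $\theta_i<1$ for some $i$. ∎

*Proof of Theorem 3:* Apply Lemma 1 with $J_0=J$ and $W=[u]^+$. By (3), $r\ge GW$, and also $r\ge-\dot W$. Hence $\int_0^\infty GW\le\kappa M$, and

$$\int_0^T|\dot W|=2\int_0^T[-\dot W]^++W(T)-W(0)\le2(\kappa-1)M+W(0)\le(2\kappa-1)M.$$

Adding over the two signs proves the first two bounds in (9). The third follows by integrating

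$$|\dot w_j|=H_j|u-w_j|\le|\dot u|-\frac d{dt}|u-w_j|.$$

To prove sharpness, we build a normalized network in consecutive stages. In each stage the rates named are multiples of one continuous bump, and all other rates vanish. Fix $\ell\ge\max_ja_j/b_j$, and repeat the following cycle.

I) Apply $G$ with integral $\ell$.

II) For each $j$ in turn, first apply $F_j$ with integral $a_j$. Then apply $H_j$ with integral $\ell$, together with $F_j=b_jH_j$.

III) Apply every $H_j$ with integral $\ell$.

The function $F_j-b_jH_j$ is positive only in pulses of integral $a_j$. Between any two such pulses lies a stage in which its integral is $-b_j\ell\le-a_j$. Thus (4) holds.

Suppose a cycle starts with $u=w_j=y>0$ for all $j$, and let $\ell\to\infty$. Stage I takes $u$ to 0 and contributes $y$ to $\int Gu$. In stage II, the first step for cell $j$ multiplies $y-u$ by $e^{-a_j}$. The second step conserves $u+b_jw_j$ and equalizes $u$ and $w_j$, so it divides $y-u$ by $1+b_j$. After stage III, all the variables equal $(1-1/\kappa)y$.

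The cycle therefore contributes $(2-1/\kappa)y$ to the variation of $u$. The first cycle has $y=\omega_i$. Sum over finitely many cycles, let $\ell\to\infty$, and then let the number of cycles grow. The two totals approach $\kappa\omega_i$ and $(2\kappa-1)\omega_i$.

For the converse, suppose that cell $k$ satisfies (4) for no choice of constants. Let $\Phi(t,s)$ be the transition matrix of (3) with $G=0$, the index 0 standing for $u$. Its row $p^t(s)=\Phi_{0\cdot}(t,s)$ is a probability vector for $s\le t$, and solves the adjoint system in $s$.

Choose $T_m\to\infty$ so that $p^{T_m}(0)$ converges. Then $p^{T_m}$ converges uniformly on bounded intervals to an adjoint solution $p$ whose values are probability vectors. This is Kolmogorov's construction of absolute probabilities [13], which are related to reciprocity in [7]. Since $\dot p_k=H_kp_k-F_kp_0$,

$$\int_s^tF_kp_0\le1+\int_s^tH_k.$$

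If $p_0$ were eventually bounded away from zero, (4) would follow. Hence $\liminf_{s\to\infty}p_0(s)=0$.

We can now choose inductively nondegenerate compact intervals $\Pi_n$ and times $s_n\in\{T_m\}$, in the order $\Pi_1<s_1<\Pi_2<s_2<\cdots$, such that

$$\int_{\Pi_n}F\le\frac1n,\qquad p_0<\frac{2^{-n-1}}n\ \text{ on }\Pi_n,\qquad p_0^{s_n}<\frac{2^{-l-1}}l\ \text{ on }\Pi_l\quad(l\le n).$$

Let $G\ge0$ be continuous and supported in $\bigcup_n\Pi_n$, with $\int_{\Pi_n}G=n$.

By linearity it suffices to consider $u(0)=w_j(0)=1$. All the variables then stay in $[0,1]$. Variation of constants gives

$$u(s_n)=1-\int_0^{s_n}p_0^{s_n}Gu\ \ge\ 1-\sum_{l\ge1}2^{-l-1}=\tfrac12.$$

On the other hand, $\dot u\le F-Gu$, so $u\le e^{-n}+1/n$ at the right end of $\Pi_n$. Thus $u$ has no limit. ∎

*Proof of Corollary 1:* The cells outside $K$ satisfy (4). If $K$ is empty, take $\lambda=G$. Otherwise consider (16) for the one-element family $\{h\}$. Since $Y\le1$,

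$$\frac d{dt}(1-U)\ge G-(F+G)(1-U).$$

Hence $1-U\ge f(S,\cdot)/x$. Integrating the equation for $Y$ gives $1-Y^S(T)\ge\rho(h;S,T)$. Condition (ii′) now follows from (10) and Lemma 3. ∎

*Proof of Corollary 2:* For $\xi\ge0$, write $\|\xi\|=\sum_n\sup_{\Delta_n}\xi$. Let $h$ be $F+G$ or one of the $H_j$, $j\in K$. If $s\in\Delta_k$, $t\in\Delta_n$ and $s\le t$, then $\int_s^th\ge n-k-1$. Since $\sum_{n\ge k}e^{1+k-n}<5$,

$$\|\mathcal T_h\xi\|\le5\int_0^\infty\xi,\qquad \|\mathcal T_h(h\xi)\|\le5\|\xi\|. \tag{19}$$

Suppose $K$ is not practiced. Choose $S$ with $Y^S\ge\frac12$, and extend the corresponding $\lambda,d,d_j$ by zero to $[0,S)$. Then $\int_0^\infty\lambda\le1$. Put $\xi=\mathcal T_{F+G}(\lambda+G1_{[0,S)})$. Equations (18) give

$$\tfrac12\varphi\le d+\xi,\qquad \tfrac12\psi_j\le d_j+\mathcal T_{H_j}\lambda+\mathcal T_{H_j}(H_j\xi).$$

At every time some $d_j$ vanishes. By (19), therefore, $\|\min_j\psi_j\|<\infty$. This proves the first part of (a).

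If $\int_{\Delta_n}H_j\le c$ for all $n$ and all $j\in K$, then by (5) every practice rate satisfies

$$\int_{\Delta_n}\lambda\le e^c\min_{j\in K}\psi_j(t_{n+1}).$$

This proves the second part.

Sufficiency in (b) follows from (a), because $\psi_j(t_{n+1})\ge(1-e^{-1})\min_{\Delta_n}\varphi$. Conversely, if $\sum_n\chi(t_n)<\infty$, then $\|\varphi\|<\infty$, and $\|\psi_j\|<\infty$ by (19). In each round, one of the rates $h$ has integral exactly 1. Hence every practice rate satisfies

$$\int_{\Delta_n}\lambda\le e\Big(\varphi+\sum_{j\in K}\psi_j\Big)(t_{n+1}),$$

and so is integrable. ∎

*Proof of Corollary 3:* Let $c=\sup z_j/x$, so that $F_j\le cB_j$ and $E_j\le cH_j$. Lowering the threshold and shifting the interval of integration gives

$$\int_s^tB_j\le\beta_j|\tau_j-\sigma_j|\sup[x_j-\Omega_j]^++\frac{\beta_j}{\delta_j}\int_s^tE_j.$$

Thus (4) holds with $a_j=c\beta_j|\tau_j-\sigma_j|\sup[x_j-\Omega_j]^+$ and $b_j=c^2\beta_j/\delta_j$. ∎

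*Proof of Proposition 1:* Put

$$u=\tfrac15\big(\tfrac23+e^{-t}\big),\qquad w_{1,2}=\tfrac15\big(1+e^{-t}(1\pm\tfrac12\sin t)\big).$$

Then $\dot u=w_1+w_2-3u$. Since $e^{-t}|\sin t|\le\frac13$ for $t\ge0$,

$$\tfrac16\le5(w_j-u)\le\tfrac12,\qquad \tfrac14e^{-t}\le-5\dot w_j\le2e^{-t}.$$

Hence (3) holds with $F_1=F_2=G=1$ and

$$H_j=\frac{-\dot w_j}{w_j-u}\in\big[\tfrac12e^{-t},\,12e^{-t}\big].$$

Let $S_n=3^n\pi/2$ for $n\ge0$. Define a $C^1$ function $\zeta$ by $\zeta=0$ on $[0,S_0]$ and $\zeta=(-1)^n\pi\cos^3t$ on $[S_n,S_{n+1}]$. Put $x=1$, $z_1=e^\zeta$, $z_2=e^{-\zeta}$, and

$$A=-3,\quad C=1,\quad B_j=1/z_j,\quad E_j=H_jz_j,\quad D_j=\dot z_j/z_j-H_j.$$

These coefficients are continuous and bounded. With $\theta_1=\theta_2=\frac12$, the functions

$$x_1=\tfrac12+u,\quad x_2=\tfrac12-u,\quad z_{j1}=z_j(\tfrac12+w_j),\quad z_{j2}=z_j(\tfrac12-w_j)$$

form a positive solution of (1), and $Q_1=\frac12+\frac2{15}$.

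It remains to verify (11). Apart from isolated times, there are two selections to consider. The selection $m_+=N(1)=n(2)$ equals 1 where $\sin t>0$ and 2 where $\sin t<0$. The selection $m_-=n(1)=N(2)$ takes the other value.

Let $n$ be even if $m=m_+$, and odd if $m=m_-$. On $[S_n,S_{n+1}]$ we then have

$$-D_m\ge3\pi\cos^2t\,|\sin t|.$$

The right side has integral $2\pi$ over every interval of length $\pi$. Thus $-\int_{S_n}^tD_m\ge2(t-S_n)-2\pi$. Since $E_m\ge\frac12e^{-\pi-t}$,

$$L[m,x;S_n,S_{n+1}]\ge\tfrac12e^{-3\pi}\int_{S_n}^{3S_n}e^{t-2S_n}dt\to\infty.$$

The contribution of $[S_n,S_n+1]$ to the left side is bounded. For $t\ge S_n+1$,

$$f(S_n,t)=\tfrac13\big(1-e^{-3(t-S_n)}\big)\ge\tfrac14x(t).$$

Along these $n$, the terms of (11) therefore have lower limit at least $\frac14$, for every $\epsilon>0$. ∎

## Unbiased Learning with Arbitrary Axon Weights and Drifting Patterns

Grossberg [1] allows arbitrary path weights $\beta_{ji}>0$ by means of the system

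$$\dot x_i=Ax_i+\sum_kB_k\beta_{ki}z_{ki}+\theta_iC,\qquad \dot z_{ji}=D_jz_{ji}+E_j\beta_{ji}^{-1}x_i.$$

As he observes, the variables $x_i$ and $\beta_{ji}z_{ji}$ satisfy (1). Theorems 1–3 therefore hold for this system, with $\beta_{ji}z_{ji}$ in place of $z_{ji}$ throughout and with the same constants.

The assertions of Theorem 1 about limits also hold if the UCS has continuous pattern weights $\theta_i(t)$ that merely converge to $\theta_i$. To see this, fix $\varepsilon>0$ and put

$$u=\pm(X_i-\theta_i)-\varepsilon,\qquad w_j=\pm(Z_{ji}-\theta_i)-\varepsilon.$$

From some time on, these functions satisfy (3) with "$\le$" in the first equation. Only that inequality was used to derive (15), and Lemma 1 can be started at any time. Hence $\limsup_{t\to\infty}\mathcal E_i\le\varepsilon$ for every $\varepsilon>0$. The cells outside $K$ are then treated as before.
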